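# Efficient learning of an Ising perceptron by a finite-depth student: the exact worst-case error under a lattice assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher perceptron with $N$ weights in $\{\pm1,\dots,\pm L_T\}$ labels binary inputs. The inputs follow an arbitrary distribution on which the teacher's field does not vanish. A student with integer weights of size at most $L$ has to be trained in polynomial time. For fixed $L_T$ and $L/(L_T\sqrt N)\to\kappa$, we show that the best generalization error that can be guaranteed is $H(\sqrt6\,\kappa)$, where $H$ is the Gaussian tail function. The upper bound is unconditional. It is approached with $O(N)$ examples by training a continuous precursor in a hypercube, perturbing it and clipping it at random. The lower bound covers every polynomial-time algorithm. It assumes that learning with errors is hard for quasi-polynomial modulus and running time. For teachers that may have zero weights, the same assumption places the optimum between $H(\sqrt6\,\kappa)$ and $H(2\kappa)$.

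## I. INTRODUCTION

A common way to train a network with discrete weights is to train a continuous precursor and then clip it [1,2]. Rosen-Zvi and Kanter [3] studied this method for weights of any finite depth. For independent Gaussian inputs, they found that a clipped student of the same depth as the teacher has an error that decays super-exponentially with the number of examples. They discussed where to place the clipping limits, and asked what is gained by confining the precursor to a hypercube, as proposed for the storage problem in [4].

For independent inputs, faster rules are known. A Bayesian on-line rule is predicted to learn an Ising teacher from about $4.4N$ examples [5,6]. We consider another direction of improvement: removing the assumption on the inputs.

Continuous students need no such assumption, since linear programming learns a perceptron under every input distribution [7]. For discrete students, Pitt and Valiant [8] proved that learning is NP-hard when both networks have weights $0,1$. That result does not say how well a deeper student can do.

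Several other works are close to this question. Servedio [9] approximated any perceptron by one with small integer weights, for uniform inputs. Håstad [10] gave an efficient method for finding an exact representation with weights of $O(N^2)$ bits. Lattice assumptions imply that perceptrons are hard to learn from noisy labels [11,12]. They also fix the algorithmic threshold of the symmetric binary storage problem up to lower-order factors [13]. In our setting the labels are noiseless, and we ask for the attainable error as a function of the depth, including its constant. We are not aware of an earlier determination of this function.

Let the teacher have fixed depth $L_T$, let the student have depth $L\simeq\kappa L_T\sqrt N$, and put
$$H(z)=\int_z^\infty \frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy .$$
For binary inputs on which the teacher's field is nonzero, we prove the following.

(a) If the teacher has no zero weights, a clipped cubical precursor comes arbitrarily close to the error $H(\sqrt6\kappa)$, or does better, under every input distribution. It uses $O(N)$ examples and polynomial time.

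(b) Under the lattice assumption of Section II, no polynomial-time algorithm, on-line or batch, guarantees a smaller limiting error. This holds already for the Ising teacher, $L_T=1$.

(c) If zero teacher weights are allowed, the lower bound remains valid, and the upper bound we obtain is $H(2\kappa)$.

The scale $\sqrt N$ also appears in the crossover of [3], and in the on-line analysis of Kinzel and Urbanczik [14]. Here it has a different, computational origin. Our bounds concern the worst input distribution and leave the Gaussian learning curves of [3] unchanged.

Section II defines the model and states the two theorems. Section III introduces the quantities that control the error. Section IV proves the upper bound. Section V constructs the hard distribution, and Sections VI and VII prove the lower bound. Section VIII discusses what remains open.

## II. THE MODEL

### A. The Architecture

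We measure weights in units of the grid spacing. The teacher is $W^T\in\{\pm1,\dots,\pm L_T\}^N$, and the student is $W\in\{0,\pm1,\dots,\pm L\}^N$. A teacher that may also use the value $0$ is called *diluted*.

A distribution of inputs $\xi\in\{\pm1\}^N$ is *admissible* if $W^T\cdot\xi\ne0$ on its support. For an Ising teacher and odd $N$, every distribution is admissible. The output is $S=\operatorname{sign}(W^T\cdot\xi)$. Writing $x=S\xi$, we have $W^T\cdot x\ge1$. The generalization error is
$$\epsilon_g(W)=\Pr(W\cdot x\le0).$$

Throughout, $L_T$ is fixed, $N\to\infty$, and
$$\frac{L}{L_T\sqrt N}\to\kappa .$$

### B. Efficient Learning

An *efficient learner* is a randomized algorithm that is given $N$ and $L$, draws independent examples $(\xi,S)$, and returns a student in time polynomial in $N$.

**Theorem 1.** *Let $0<\kappa<\infty$ and $\eta>0$. There are a constant $\alpha$ and an efficient learner using $\alpha N$ examples such that, for every teacher without zero weights and every admissible distribution,*
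$$\epsilon_g\le H(\sqrt6\,\kappa)+\eta$$
*with probability $1-o(1)$. For diluted teachers the same holds with $H(2\kappa)+\eta$.*

The lower bound uses the learning with errors (LWE) problem [15]. For an integer $d$, let
$$k=\lceil(\log_2d)^3\rceil,\qquad n=d^2,$$
and let $Q$ be the least prime above $2^{8k}$. An instance consists of $n$ rows
$$a_j=(a_{j0},\dots,a_{jd})\in\{0,\dots,Q-1\}^{d+1}.$$

In a *random* instance, all entries are independent and uniform. In a *planted* instance, $a_{j1},\dots,a_{jd}$ are independent and uniform. Integers $s_1,\dots,s_d,e_1,\dots,e_n$ are obtained by rounding independent centered Gaussians of variance $d$. With $s_0=1$, the entry $a_{j0}$ is then determined by
$$a_j\cdot s+e_j=Q\,c_j^*,\qquad c_j^*\in\mathbb Z. \tag{1}$$

**Assumption (LWE).** *No randomized algorithm running in time $Q^{O(1)}$ distinguishes planted from random instances with advantage $1/3$ for all large $d$.*

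By the reductions of [15–17], a failure of this assumption would give a quantum algorithm that approximates the length of the shortest vector of every $d$-dimensional lattice within a factor $2^{O(\log^3d)}$, in time $2^{O(\log^3d)}$. Known algorithms need time $2^{d/\mathrm{polylog}\,d}$ for this accuracy; see [13].

**Theorem 2.** *Assume (LWE), and let $0\le\kappa<\infty$ and $\eta>0$. No efficient learner achieves*
$$\epsilon_g\le H(\sqrt6\,\kappa)-\eta$$
*with probability at least $1/2$ for all large $N$, all teachers without zero weights and all admissible distributions.*

## III. THE ORDER PARAMETERS

For Gaussian inputs, the error is determined by an overlap. In the worst case it is determined by a signal, which can be held to $L/L_T$, and by the noise that comes from using integers.

Let $\{z\}$ be the fractional part of $z$, and let $\|z\|$ be its distance to the nearest integer. Define
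$$\psi(z)=\{z\}(1-\{z\})=\frac16-\sum_{r\ge1}\frac{\cos 2\pi rz}{\pi^2r^2}. \tag{2}$$
This function is 1-Lipschitz and satisfies $\|z\|/2\le\psi(z)\le1/4$.

If $U$ is uniform on $[0,1)$, then $\lfloor z+U\rfloor$ has mean $z$ and variance $\psi(z)$. This is clipping with randomly shifted limits, also known as randomized rounding [18]. If the fractional parts of $N$ weights are equidistributed, the total variance is $N/6$. The ratio of signal to noise is then $\sqrt6\kappa$.

The same function limits every way of imitating a real number by integers.

**Lemma 1.** *Let $Y,Y'$ be independent copies of a random integer in $[-L,L]$, with mean $u$ and spread $\gamma=E|Y-Y'|$. Then*
$$\gamma\ge2\psi(u),\qquad E|Y-u|\le\gamma,\qquad \operatorname{Var}Y\le L\gamma .$$

*Proof.* The function $\psi$ is subadditive, because it is a concave increasing function of $\|z\|$ that vanishes at zero. Put $p_l=\Pr(Y>l)$ for $-L\le l<L$, so that $\sum_l p_l=u+L$. Then
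$$\gamma=2\sum_lp_l(1-p_l)=2\sum_l\psi(p_l)\ge2\psi(u).$$
The second claim is Jensen's inequality. The third follows from $\operatorname{Var}Y=\frac12E(Y-Y')^2$. ∎

The upper bound requires a precursor whose average $\psi$ is reduced from the worst value $1/4$ to $1/6$, without loss of signal. The lower bound requires inputs for which no efficient learner can reduce it further.

## IV. CLIPPING A CUBICAL PRECURSOR

We prove Theorem 1 with an excess error that tends to zero with $\eta$, which is sufficient. Let $\eta\le1/3$.

By the Vapnik–Chervonenkis theorem [19], there is an integer $\alpha=\alpha(\eta)$ with the following property. For $P=\alpha N$ examples $x^\mu$, with probability $1-o(1)$, the training and generalization errors of every $W\in\mathbb R^N$ differ by at most $\eta$. It therefore suffices to control the training error.

### A. The Precursor

The polytope
$$\mathcal K=\{J\in[-L_T,L_T]^N:\ J\cdot x^\mu\ge1\text{ for all }\mu\}$$
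contains the teacher. We find $J\in\mathcal K$ such that
$$\frac1P\sum_\mu\frac{J'\cdot x^\mu}{J\cdot x^\mu}\le2\qquad\text{for all }J'\in\mathcal K. \tag{3}$$

To do so, apply the Frank–Wolfe iteration to the function $P^{-1}\sum_\mu\ln(J\cdot x^\mu)$. Start at a vertex of $\mathcal K$. Given $J$, find a vertex $J'$ that maximizes the left side of (3), by linear programming. If the maximum exceeds 2, replace $J$ by $J+\delta(J'-J)$, where $\delta=1/(2L_T^2N^2)$.

Each ratio in (3) lies in $(0,L_TN]$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, a step increases the function by at least
$$\delta-\delta^2L_T^2N^2=\delta/2 .$$
The function stays in $[0,\ln(L_TN)]$. The iteration therefore stops after polynomially many steps, and all iterates have polynomial bit length.

### B. The Perturbation

Noise added before quantization is called dither [20]. Independent noise on each weight would disturb the fields by order $\sqrt N$, which is the size of the signal. We need noise that moves every weight but hardly changes the fields. The teacher's own direction shows that such noise exists.

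Put
$$y^\mu=\frac{x^\mu}{J\cdot x^\mu},\qquad r_\mu=W^T\cdot y^\mu .$$
Then $|y^\mu|^2\le N$ and $r_\mu>0$. By (3), $\sum_\mu r_\mu\le2P$.

Fix a rational $\theta$ with $0<\theta\le\min(1,\kappa^2\eta^6/16)$. At most $2\alpha/\theta$ examples have $r_\mu>\theta N$. The sum of $r_\mu^2$ over the other examples is at most $2\theta NP$.

Divide the examples into $\lceil2\alpha/(\theta\eta)\rceil$ groups of nearly equal size. The exceptional examples lie in a union $\mathcal O$ of at most $2\alpha/\theta$ groups. Every such union contains at most $\eta P+O(1)$ examples, and the number of such unions does not depend on $N$. For each union, search for a symmetric matrix $V$ with
$$V\succeq0,\qquad 1\le V_{ii}\le2L_T^2,\qquad \sum_{\mu\notin\mathcal O}y^\mu\cdot Vy^\mu\le3\theta NP. \tag{4}$$

For a union that contains the exceptional examples, (4) is satisfied by $V_{il}=W^T_iW^T_l+E_{il}$ whenever $0\preceq E\preceq\theta I$. This is the only place where we use the absence of zero teacher weights. The feasible set thus contains a Frobenius ball of radius $\theta/2$ and lies in a ball of radius $2L_T^2N$. The ellipsoid method [21] finds a solution in polynomial time. Keep any pair $(\mathcal O,V)$ that is found.

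Let $q=L/L_T$. Draw a centered Gaussian vector $g$ with covariance $V/\eta^2$, and set
$$X=(1-\eta)qJ+g .$$
Accept $X$ if it passes three tests:

1. $|X_i|\le L$ for all $i$.
2. At most $\eta P$ examples outside $\mathcal O$ have $|g\cdot y^\mu|>\eta q$.
3. $\Psi:=\sum_i\psi(X_i)\le(1+3\eta)N/6$.

The first test fails with probability $o(1)$, since the $g_i$ have bounded variance and $L$ is of order $\sqrt N$.

By Chebyshev's inequality and (4), the expected number of examples counted in the second test is at most
$$\frac{3\theta NP}{\eta^4q^2}\le\frac{\eta^2P}4$$
for large $N$. This test therefore fails with probability at most $\eta/4$.

By (2) and $V_{ii}\ge1$,
$$E\psi(X_i)\le\tfrac16\left(1+e^{-2\pi^2/\eta^2}\right)\le\tfrac16(1+\eta).$$
The third test therefore fails with probability at most $(1+\eta)/(1+3\eta)\le1-\eta$.

Each draw is accepted with probability at least $\eta/2$, so $N$ draws suffice with probability $1-o(1)$. Sampling $g$ to polynomially many digits changes these estimates only by $o(1)$.

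### C. The Clipping

Set $W_i=\lfloor X_i+U_i\rfloor$, with independent uniform $U_i\in[0,1)$. The first test gives $|W_i|\le L$.

For all but a fraction $2\eta+o(1)$ of the examples,
$$X\cdot x^\mu=(J\cdot x^\mu)\,[(1-\eta)q+g\cdot y^\mu]\ge(1-2\eta)q .$$
The change $(W-X)\cdot x^\mu$ is a sum of independent centered terms bounded by 1, with total variance $\Psi$. Apply the Berry–Esseen theorem if $\Psi\ge\sqrt N$, and Chebyshev's inequality otherwise. The expected training error is at most
$$H\!\left(\sqrt6\,\kappa\,\frac{1-2\eta}{\sqrt{1+3\eta}}\right)+2\eta+o(1). \tag{5}$$
By Markov's inequality, the best of $N$ independent clippings exceeds (5) by at most $\eta$, with probability $1-o(1)$. This proves the first statement of Theorem 1.

For a diluted teacher, omit the perturbation and take $X=qJ$. Then $X\cdot x^\mu\ge q$ and $\Psi\le N/4$, and the same argument gives $H(2\kappa)$. ∎

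## V. A HARD INPUT DISTRIBUTION

We turn an LWE instance into a source of examples. A planted instance will have a teacher. For a random instance, any student that keeps a large signal will have to accept the variance $N/6$.

The difficulty is that an Ising teacher cannot hold the integers $c^*_j$ of (1) in single weights. It can hold indicators of their values. But then a student can absorb a fractional $c_j^*$ by changing the indicators only slightly, at a negligible cost in noise.

We amplify this small defect by repeated conditioning, in the spirit of Sherali and Adams [22]. We then sum many defects with random signs, as in the long code [23].

### A. The Tree

Put
$$B=2^{12k},\qquad D=\lceil40\ln d\rceil,\qquad \mathcal C=\{-2d^2,\dots,2d^2\},\qquad M=|\mathcal C|^D .$$
Thus $B^{2/3}<Q<2B^{2/3}$. Every quantity bounded by $\exp(O(\ln^2d))$ is at most $B^{o(1)}$.

A node of level $i\le D$ is a sequence
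$$v=((j_1,c_1),\dots,(j_i,c_i)),\qquad j_l\in\{1,\dots,n\},\quad c_l\in\mathcal C .$$
The root is $\emptyset$, and the children of $v$ are written $vjc$. A leaf is written $(\mathbf j,\mathbf c)$.

Each node carries variables $t_v=(t_{v0},\dots,t_{vd})$ and $e_{v1},\dots,e_{vn}$. We call $m_v=t_{v0}$ its *mass*. A student's masses may be negative.

We also draw a list $\mathcal F$ of $d^5M$ independent uniformly random functions $f:\mathcal C^D\to\{\pm1\}$.

### B. Blocks and Relations

The input sites are divided into blocks. For a weight vector $W$, let $u_\beta$ be its mean over block $\beta$. The blocks are:

- a reference block $0$ and a ceiling block $*$;
- $2d$ blocks for each tree variable, whose value is defined as $\frac12\sum u_\beta$ over these blocks;
- one *main block* $(\mathbf j,f)$ for each $\mathbf j\in\{1,\dots,n\}^D$ and each entry $f$ of $\mathcal F$.

Block $0$ has $B+1$ sites, and every other block has $B$ sites. There are $d^5n^DM$ main blocks and $O(d^3n^DM)$ others. Hence $N=B^{1+o(1)}$, and the main blocks contain a fraction $1-o(1)$ of the sites.

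The *relations* are the following linear forms in $u$:
$$u_*-L_Tu_0,\qquad m_\emptyset-u_0, \tag{6}$$
$$m_v-\sum_cm_{vjc}, \tag{7}$$
$$\frac{a_j\cdot t_v+e_{vj}}Q-\sum_cc\,m_{vjc}, \tag{8}$$
$$u_{\mathbf j,f}-\sum_{\mathbf c}f(\mathbf c)\,m_{\mathbf j,\mathbf c}. \tag{9}$$
We include (7) and (8) for every non-leaf $v$ and every $j$, and (9) for every main block.

Write a relation as $R(u)=\sum_\beta R_\beta u_\beta$. Each $4QR_\beta$ is an even integer. Both $\sum_\beta|R_\beta|$ and the number of relations are at most $B^{o(1)}$.

### C. The Examples

For each example, put the sites of every block in a fresh, uniformly random order. Then allocate them consecutively as follows.

1. The first site $i_0$ of block $0$ is the signal site.
2. Make $d$ copies of every relation $R$. Each copy takes $4Q|R_\beta|$ unused sites from every block $\beta$. It defines a vector equal to $\operatorname{sign}R_\beta$ on those sites and zero elsewhere.
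3. Pair the remaining sites within each block. Each pair defines a vector with entries $+1,-1$ on its two sites and zero elsewhere.

Step 2 uses an even number of sites of each block, at most $B^{2/3+o(1)}$, so the allocation is possible.

The resulting vectors $b_1,b_2,\dots$ have disjoint supports that cover all sites except $i_0$. Let $b_0$ be the unit vector at $i_0$. With independent uniform signs $\zeta_l$ and $S$, set
$$x=b_0+\sum_{l\ge1}\zeta_lb_l\in\{\pm1\}^N, \tag{10}$$
and return the example $(\xi,S)=(Sx,S)$. This takes time polynomial in $N$ and uses only the rows $a_j$ and the list $\mathcal F$.

**Lemma 2.** *For a planted instance, with probability $1-o(1)$, there is a teacher without zero weights such that $W^T\cdot x=1$ for every $x$ in (10).*

*Proof.* With probability $1-o(1)$, all $|s_i|$ and $|e_j|$ are at most $d$. Then $c_j^*\in\mathcal C$ for all $j$.

Set $m_v=1$ if every pair $(j,c)$ in $v$ has $c=c_j^*$, and $m_v=0$ otherwise. Set $t_v=m_vs$ and $e_{vj}=m_ve_j$. Each tree variable is an integer in $[-d,d]$, and so is half a sum of $2d$ signs. Give its blocks these constant weights.

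Give block $0$ the weight $1$ and block $*$ the weight $L_T$. Give block $(\mathbf j,f)$ the weight $f(c^*_{j_1},\dots,c^*_{j_D})$.

All relations vanish, and the teacher is constant on each block. It is therefore orthogonal to every $b_l$ with $l\ge1$. ∎

## VI. THE FRACTIONAL PARTS

We now consider a random instance. Let $L\le\kappa L_T\sqrt N$ for a fixed $\kappa>0$, so that $L\le B^{1/2+o(1)}$. All estimates are for large $d$ and are uniform in the student.

**Lemma 3.** *With probability $1-o(1)$ over the rows and $\mathcal F$, both of the following hold.*

*(i) For every real $t$ with $|t_0|\ge1/2$ and $\max_i|t_i|\le B^{0.6}$, at most a fraction $d^{-1/4}$ of the indices $j$ satisfy $\|a_j\cdot t/Q\|\le1/d$.*

*(ii) For every $m\in[-B,B]^M$, the average of $\psi(f\cdot m)$ over $f\in\mathcal F$ is within $3/d$ of its average over all sign functions.*

*Proof.* (i) Use a grid of mesh $d^{-3}$, which has $\exp(O(d\ln^3d))$ points. Moving $t$ to the grid changes $a_j\cdot t/Q$ by at most $1/d$ and leaves $|t_0|\ge1/4$.

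Fix a grid point and all entries of $a_j$ except $a_{j0}$. The $Q$ possible values of $a_j\cdot t/Q$ form a progression with step $|t_0|/Q\le1/d$. This progression meets at most $|t_0|+2$ intervals of radius $2/d$ around integers. Each interval contains at most $5Q/(d|t_0|)$ of its points. Thus
$$\Pr(\|a_j\cdot t/Q\|\le2/d)\le45/d .$$
By Hoeffding's inequality, the fraction of such rows exceeds $d^{-1/4}$ with probability at most $\exp(-d^{3/2})$. A union bound over the grid proves (i).

(ii) Use a grid of mesh $1/(dM)$, which has $\exp(O(M\ln^3d))$ points. At each point, a deviation above $1/d$ has probability at most $2\exp(-2d^3M)$. Moving $m$ to the grid changes either average by at most $1/d$. A union bound proves (ii). ∎

From now on, fix rows and a list with these two properties. Call $u$ *consistent* if all $|u_\beta|\le L$ and
$$|R(u)|\le B^{-1/20}\quad\text{for every relation }R. \tag{11}$$
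Every tree variable then has absolute value at most $dL$.

**Lemma 4.** *Let $u$ be consistent, let $v$ be a non-leaf, and let $0<\omega\le d$ satisfy $\omega|m_v|\ge1/2$. For all but a fraction $d^{-1/4}$ of the indices $j$, there is a $c$ with*
$$\|\omega m_{vjc}\|\ge d^{-6}.$$

*Proof.* Lemma 3(i) applies to $t=\omega t_v$, since $d^2L\le B^{0.6}$. By (8) and (11),
$$\Big|\sum_cc\,\omega m_{vjc}-\frac{a_j\cdot t}Q\Big|\le d\Big(B^{-1/20}+\frac{dL}Q\Big)\le\frac1{2d}.$$
For each non-exceptional $j$, it follows that
$$\frac1{2d}\le\Big\|\sum_cc\,\omega m_{vjc}\Big\|\le\sum_c|c|\,\|\omega m_{vjc}\|.$$
The claim follows from $\sum_c|c|\le5d^4$. ∎

We use this lemma at two scales. With $\omega=1/|m_v|$ it forces a mass to split. With a fixed integer $\omega$ it produces a fractional part.

**Lemma 5.** *Let $u$ be consistent.*

*(i) If $u_0\ge1/2$, some block has $\|u_\beta\|\ge d^{-8}$.*

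*(ii) If $u_0\ge B^{1/4}$, the average of $\psi(u_\beta)$ over the main blocks is $1/6+o(1)$.*

*Proof.* (i) By (6), Lemma 4 applies to the root with $\omega=2$. Some child then has $\|2m_{\emptyset jc}\|\ge d^{-6}$. Since $2m_{\emptyset jc}$ is a sum of $2d$ block means, one of these means has the required distance from the integers.

(ii) Call a node of level $i$ *heavy* if
$$|m_v|\ge\tfrac12d^{-9i}B^{1/4}.$$
The root is heavy. Since $d^{9D}=B^{o(1)}$, every heavy node has $|m_v|\ge1$.

Apply Lemma 4 to a heavy non-leaf $v$, with $\omega=1/|m_v|$. For each non-exceptional $j$, some ratio $m_{vjc}/m_v$ is at distance at least $d^{-6}$ from both $0$ and $1$. That child is heavy. By (7) and (11), the sum of the other $4d^2$ masses with the same $j$ has absolute value at least $d^{-6}|m_v|/2$. One of them has absolute value at least $d^{-9}|m_v|$. Thus $v$ has two heavy children with index $j$.

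Now draw $j_1,\dots,j_D$ independently and uniformly, and follow the nodes that have these indices. Given $j_1,\dots,j_i$, the heavy nodes being followed at level $i$ are determined. By Markov's inequality, except with probability $4d^{-1/4}$, the index $j_{i+1}$ is non-exceptional for at least three quarters of them. Their number then grows by a factor of at least $3/2$.

Since $Dd^{-1/4}\to0$, with probability $1-o(1)$ we reach at least
$$(3/2)^{D-1}\ge d^{15}$$
heavy nodes at level $D-1$.

Fix an integer $r\ge1$, and apply Lemma 4 to these nodes with $\omega=2r$. The same use of Markov's inequality gives, with probability $1-o(1)$ over $\mathbf j$,
$$\sum_{\mathbf c}\|2r\,m_{\mathbf j,\mathbf c}\|^2\ge\tfrac34d^{15}d^{-12}\ge d^2. \tag{12}$$

For a uniformly random sign function $f$, Eq. (2) gives
$$E_f\,\psi\Big(\sum_{\mathbf c}f(\mathbf c)m_{\mathbf j,\mathbf c}\Big)=\frac16-\sum_{r\ge1}\frac1{\pi^2r^2}\prod_{\mathbf c}\cos(2\pi r\,m_{\mathbf j,\mathbf c}). \tag{13}$$
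Since $|\cos\pi z|\le e^{-\|z\|^2}$, Eq. (12) shows that the average of each product over $\mathbf j$ tends to zero. The series is dominated by $\sum_r r^{-2}$, so the average of (13) tends to $1/6$.

Lemma 3(ii) replaces $E_f$ by the average over $\mathcal F$. Relations (9) and the Lipschitz property of $\psi$ then give the claim. ∎

## VII. THE GENERALIZATION ERROR

Fix any student $W$, for a random instance as in Section VI. Its field on (10) is
$$W\cdot x=h+Z,\qquad h=W_{i_0},\qquad Z=\sum_{l\ge1}\zeta_l\Delta_l,\qquad \Delta_l=W\cdot b_l .$$
Given the orderings, $Z$ is symmetric. The conditional error is therefore at least $1/2$ when $h\le0$. When $h>0$ it is at least
$$\tfrac12\,[1-\Pr(|Z|\le h)]. \tag{14}$$

Let $\gamma_\beta$ be the spread, in the sense of Lemma 1, of the weight at a uniformly random site of block $\beta$. Define
$$G=\frac B2\sum_\beta\gamma_\beta .$$
Lemma 1 gives
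$$G\ge B\sum_\beta\psi(u_\beta). \tag{15}$$

### A. Noise from the Pairs

**Lemma 6.** *If $G\ge B^{0.9}$, then, with $h^+=\max(h,0)$,*
$$\epsilon_g\ge E\,H(h^+/\sqrt G)-o(1).$$

*Proof.* Let $\Gamma$ be the sum of $|\Delta_l|$ over the pairs. Each block has $(1-o(1))B/2$ pairs. A pair in block $\beta$ has
$$E|\Delta_l|=(1+O(1/B))\gamma_\beta .$$
Two different pairs in that block have
$$E|\Delta_l\Delta_{l'}|\le(1+O(1/B))\gamma_\beta^2,$$
as one sees by comparing four distinct sites with four independent sites. Different blocks are independent. Since $|\Delta_l|\le2L$ for pairs,
$$E\Gamma=(1+o(1))G,\qquad \operatorname{Var}\Gamma\le2L\,E\Gamma+O(G^2/B)=o(G^2).$$
Hence $\Gamma\ge(1-o(1))G$ with probability $1-o(1)$. Fix such orderings.

Among the pair terms, repeatedly set aside the largest one, as long as its square exceeds a fraction $1/d$ of the current sum of squares. That sum is an integer, is initially at most $4L^2N$, and shrinks by a factor of at least $1-1/d$ at each step. At most $1+d\ln(4L^2N)$ terms are set aside. They contribute at most $B^{1/2+o(1)}=o(G)$ to $\Gamma$.

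The remaining terms are integers, so they satisfy
$$\sigma^2:=\sum\Delta_l^2\ge\sum|\Delta_l|\ge(1-o(1))G,\qquad \max|\Delta_l|\le\sigma/\sqrt d .$$
By the Berry–Esseen theorem, the distribution function of their signed sum is within $O(d^{-1/2})$ of that of a centered Gaussian of variance $\sigma^2$.

Condition on all other signs. Among intervals of length $2h$, the centered one has the largest Gaussian probability. For $h>0$ we obtain
$$\Pr(|Z|\le h)\le1-2H(h/\sigma)+o(1)\le1-2H(h/\sqrt G)+o(1),$$
uniformly in $h$. Now apply (14). ∎

### B. All Students

**Lemma 7.** *For rows and a list satisfying Lemma 3, every student of depth $L\le\kappa L_T\sqrt N$ has*
$$\epsilon_g\ge H(\sqrt6\kappa)-o(1).$$

*Proof.* If $G\ge L_T^2N$, then Lemma 6 and $h\le L$ give $\epsilon_g\ge H(\kappa)-o(1)$, which is sufficient. We may therefore assume $G<L_T^2N$. Then every $\gamma_\beta\le B^{o(1)}$. By Lemma 1 and Markov's inequality,
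$$|h-u_0|\le B^{0.1}\quad\text{with probability }1-o(1). \tag{16}$$
There are three cases.

*Case 1: $u$ is not consistent.* Take a relation $R$ that violates (11). For each of its $d$ copies, $\Delta_l$ has mean $4QR(u)$, whose absolute value exceeds $4B^{37/60}$. Sampling without replacement does not increase the variance of a sum. Hence Lemma 1 gives
$$\operatorname{Var}\Delta_l\le\sum_\beta4Q|R_\beta|\,L\gamma_\beta\le B^{7/6+o(1)}.$$
By Chebyshev's inequality, with probability $1-o(1)$ all $d$ copies are within $B^{0.6}$ of their mean. They then satisfy $|\Delta_l|>L\ge h$.

Erdős's form of the Littlewood–Offord lemma [24] states the following. If $d$ coefficients exceed $h\ge0$ in absolute value, their randomly signed sum lies in any given closed interval of length $2h$ with probability at most
$$2^{-d}\binom d{\lfloor d/2\rfloor}\le d^{-1/2}.$$
Conditioning on the other signs and using (14), we get $\epsilon_g\ge1/2-o(1)$.

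*Case 2: $u$ is consistent and $u_0<B^{1/4}$.* If $G\ge B^{0.9}$, then (16) gives $h^+/\sqrt G\to0$ in probability. Lemma 6 yields $\epsilon_g\ge1/2-o(1)$.

If $G<B^{0.9}$, then every block satisfies
$$\|u_\beta\|\le2\psi(u_\beta)\le\gamma_\beta\le2B^{-0.1}<d^{-8}.$$
Lemma 5(i) forces $u_0<1/2$. Lemma 1 then gives $\Pr(h\ge1)\le2\gamma_0=o(1)$. Since $h$ is an integer, $h\le0$ with probability $1-o(1)$. Again $\epsilon_g\ge1/2-o(1)$.

*Case 3: $u$ is consistent and $u_0\ge B^{1/4}$.* Lemma 5(ii) and (15) give
$$G\ge(1/6-o(1))N .$$
The first relation in (6) gives $u_0\le(L+1)/L_T$. By (16), with probability $1-o(1)$,
$$h\le(\kappa+o(1))\sqrt N .$$
Lemma 6 now gives $\epsilon_g\ge H(\sqrt6\kappa)-o(1)$. ∎

### C. Proof of Theorem 2

Suppose a learner contradicts Theorem 2. Choose a rational $\kappa'>\kappa$ and a rational $\epsilon_0$ such that
$$H(\sqrt6\kappa)-\eta<\epsilon_0<H(\sqrt6\kappa').$$

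Given an LWE instance, draw $\mathcal F$ and run the learner on the examples (10), stopping it at its polynomial time bound. Answer "planted" if both of the following hold:

- It returns an integer vector whose entries have size at most $\kappa'L_T\sqrt N$.
- The error of this vector on $N$ fresh examples is at most $\epsilon_0$.

For a planted instance, Lemma 2 supplies a teacher for which the distribution is admissible. The answer is then "planted" with probability at least $1/2-o(1)$.

For a random instance, Lemmas 3 and 7, applied with $\kappa'$, show that this answer has probability $o(1)$.

The running time is $N^{O(1)}=Q^{O(1)}$, which contradicts (LWE). ∎

## VIII. CONCLUSIONS

Under (LWE), and for teachers of fixed depth without zero weights, the optimal worst-case error of efficient learning is
$$\epsilon_g=H\!\left(\frac{\sqrt6\,L}{L_T\sqrt N}\right)$$
in the limit of large $N$. An error of 5% requires $L\simeq0.67L_T\sqrt N$, and an error of 1% requires $L\simeq0.95L_T\sqrt N$. A student with $L=o(\sqrt N)$, including the equal-depth student of [3], cannot be guaranteed any fixed advantage over guessing.

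The error arises only when limited time and limited depth are combined. With unlimited time, exhaustive search gives a student of depth $L_T$ with arbitrarily small error from $O(N)$ examples. With unlimited depth, the precursor itself does so in polynomial time.

For this worst-case criterion, the cubical precursor suggested in [3,4] is sufficient. After a suitable perturbation and clipping with random limits, it matches the bound that holds for every efficient method.

Three questions remain open.

1. For diluted teachers, our two bounds differ by a factor $\sqrt{3/2}$ in the depth. We do not know whether either is tight.
2. The algorithm of Section IV works in batch mode. We do not know whether a simple on-line rule reaches the same curve.
3. The tree has $\exp(O(\ln^2d))$ nodes, which is why we assume quasi-polynomial hardness. It would be of interest to obtain the constant $\sqrt6$ from a weaker assumption.
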